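\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\pull}{\varphi^{\star}_{\mathrm{pull}}}
\newcommand{\all}{\varphi^{\star}_{\mathrm{all}}}
\allowdisplaybreaks

\begin{document}
\title{Pull-Based Sampling and Scheduling of Correlated Wiener Processes: A Tight Logarithmic Gap to All Decentralized Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center tracks $N$ Wiener processes with known covariance rate $\Sigma$. Each is observed without noise by one sensor, and the sensors share a non-preemptive channel whose delays are i.i.d.\ with finite second moment. Age-based designs for this system are pull-based: the center picks a sensor and a time, and the packet holds one sample. We determine how much this architecture can lose against arbitrary decentralized protocols, in which each sensor triggers on its own path, packets have unlimited size, and timing and silence may carry information. For every covariance, the ratio of the optimal mean-square errors (MSEs) is $O(\min\{d,\ln(eN/d)\})$, where $d$ is the number of leading eigenvalues of $\Sigma^{1/2}$ that make up half of its trace. Under constant delay this order is attained for every $N$ and, within a factor $3/2$, every $d$. For dense networks of rank $r$ with random sensing directions, we find the optimum over all protocols: it is asymptotic to $\mu(\tr\Sigma^{1/2})^2/(2\ln(N/r))$, where $\mu$ is the mean delay. This holds for a fixed delay law, under growth conditions that for an isotropic source read $N/r\to\infty$ and $\ln(N/r)=o(r)$. It is achieved by Maximum Error First scheduling with broadcast feedback and priority arbitration. For exponentially correlated sensors on a line, we determine the order of the optimum and attain it with a fixed polling order and packets that carry local history.
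\end{abstract}

\section{Introduction}
\subsection{Motivation}
Age of Information (AoI) enters remote estimation through \textit{pull-based} communication. If the receiver decides when a Wiener process is sampled, its MSE equals the AoI. If the sensor decides, it can wait for a large error and do better \cite{sun}. For a single source the improvement is a constant factor, equal to three when delay is negligible \cite{astrom,sun}. A similar factor appears for independent sources on a random-access channel \cite{chen}. Such results justify the pull architecture: it is simple, and it gives up little.

For \textit{correlated} sources this justification has been missing, and there are three reasons to doubt it. \textit{First}, when many sensors overlap, the identity of the one that speaks, and the silence of the rest, say something about the whole field. \textit{Second}, the past of one sensor is informative about the present of another, so its latest sample is no longer the best packet content. \textit{Third}, a time stamp is a real number, so counting the bits in a packet gives no bound at all. We therefore ask: \textit{how accurately can any decentralized protocol track correlated Wiener processes, and how far from this limit is pull-based sampling?}

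\subsection{Related Work}
Li and Uysal \cite{li} posed the joint design of sampling, scheduling, and estimation for two correlated Wiener processes under random delay. For an estimator built on the latest sample of each sensor, they reduced it to the age problem of \cite{bedewy}, in which Maximum Age First (MAF) scheduling is optimal. Li, Uysal, and Skoglund \cite{memory} treated $N$ sensors. They showed that the reduction fails when the receiver keeps all samples, and gave a scheduler based on the Kalman covariance. In slotted time, Ramakanth et al.\ \cite{ramakanth} bounded the error above and below by weighted ages, with a gap that depends on the correlation. All three papers concern pull-based policies with one sample per packet.

Optimal signal-aware policies are known when one encoder sees the whole process \cite{sun,nar,guo}. Multi-sensor designs exist for independent sources \cite{chen,ornee} and for a pair of Gaussian variables \cite{vasconcelos}. Causal rate-distortion theory \cite{tatikonda,kostina} gives converses, but it charges for bits, whereas the channel here charges for packets. We know of no earlier converse for general correlated sources that allows signal-dependent timing and unrestricted packets.

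Several of our tools are borrowed. Maximum Error First (MEF) arbitration is the try-once-discard protocol of \cite{walsh}. Our estimator is a Kaczmarz update \cite{strohmer,gower}, and a similar greedy rule drives spike-coding networks \cite{boerlin}. The converse combines the expansion argument behind data-rate theorems \cite{nair}, exponential-of-quadratic estimation \cite{speyer}, and a reconstruction argument in the spirit of sample compression \cite{littlestone}.

\subsection{Contributions of This Work}
\begin{itemize}
\item \textbf{A Converse for Every Protocol:} We lower-bound the MSE of every decentralized protocol in terms of its packet rate and the spectrum of $\Sigma$ (Theorem~\ref{thm:converse}). The proof shows that a packet, whatever its size and time stamp, is worth only logarithmically many nats for tracking.

\item \textbf{The Price of Pulling:} Pull-based sampling is always within a factor $O(\min\{d,\ln(eN/d)\})$ of the best protocol. Under constant delay this is tight, even for unit-variance sources (Theorem~\ref{thm:price}). The worst-case loss for $N$ sensors is thus $\Theta(\ln N)$.

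\item \textbf{An Exact Asymptotic Optimum:} In dense low-rank networks with random sensing directions, and under the growth conditions of Theorem~\ref{thm:dense}, zero-wait MEF with a linear estimator is asymptotically optimal among all protocols, including the leading constant.

\item \textbf{Standard Correlation Models:} The loss is bounded for equicorrelated sources (Corollary~\ref{cor:const}). For correlation $\rho^{|m-m'|}$ with $\rho\le1-1/N$ and a fixed delay law, it is $\Theta(\ln\frac{e}{1-\rho})$. There, a fixed polling order with history-carrying packets is order-optimal among all protocols (Theorem~\ref{thm:line}).
\end{itemize}

\section{System Model and Problem Formulation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ are positive and universal.

\subsection{Correlated Sources}
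The source is a Wiener process $\W_t\in\R^N$ with $\W_0=0$ and covariance $t\Sigma$. Sensor $m$ observes the coordinate $W^{(m)}$. The known matrix $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$. Put
\begin{align}
s&\triangleq\tr\Sigma^{1/2},\qquad s_k\triangleq\sum_{j=1}^N\sqrt{\min\{\lambda_j,\lambda_k\}},\\
d&\triangleq\min\Big\{k:\sum_{j\le k}\sqrt{\lambda_j}\ge\frac s2\Big\},\\
G&\triangleq\min\{d,\ \ln(eN/d)\}\ge1.
\end{align}
We call $d$ the \textit{effective dimension}. Its minimality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:d}
s_d\ge s/2,\qquad \tr\Sigma\ge s^2/(4d).
\end{equation}

\subsection{Shared Channel}
Packet $i\ge1$ is sent by sensor $a_i$ at time $S_i\ge D_{i-1}$ and is delivered at $D_i=S_i+Y_i$, with $D_0=0$. The delays $Y_i\ge0$ are i.i.d.\ and independent of $\W$, with $\mu=\E Y>0$ and $\nu=\E Y^2<\infty$. Let $K(T)$ count the packets started by time $T$. The \textit{packet rate} is
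\begin{equation}
R\triangleq\limsup_{T\to\infty}\E K(T)/T\le1/\mu,
\end{equation}
where the inequality is the elementary renewal theorem.

\subsection{Decentralized Protocols and Pull-Based Policies}
All parties share a random seed, independent of $\W$ and the delays. We let each packet contain the whole past of its sender, and we let everyone hear it. From time $D_i$ on, the public record is therefore
\begin{equation}
\mathcal H_i=\Big(\text{seed},\ \big(a_j,S_j,Y_j,W^{(a_j)}_{[0,S_j]}\big)_{j\le i}\Big).
\end{equation}
A \textit{decentralized protocol} consists of the following measurable rules.
\begin{itemize}
\item \textbf{Bids:} For packet $i+1$, sensor $m$ computes a time $T_m\in[D_i,\infty]$ and a real priority from $\mathcal H_i$ and its own path. Bids are causal: if two paths agree on $[0,t]$ and one yields $T_m\le t$, then both yield the same bid.
\item \textbf{Arbitration:} The earliest finite bid wins and defines $(a_{i+1},S_{i+1})$. Ties go to the higher priority, then to the lower index. Losing bids are not revealed.
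\item \textbf{Estimator:} On $[D_i,D_{i+1})$, the estimate $\hat\W_t$ is an arbitrary function of $(t,\mathcal H_i)$.
\end{itemize}
This class contains any local coding of packets, any feedback from the center, any private randomization, and any inference from silence. Priorities model collision-free bus arbitration \cite{walsh}.

A \textit{pull-based policy}, as in \cite{li,memory}, is the special case in which packet $j$ reveals only the sample $W^{(a_j)}_{S_j}$, and the center chooses $(a_{i+1},S_{i+1})$ from the seed and the delivered packets. Its estimator may use all delivered samples.

\subsection{Problem Formulation}
The cost of a protocol is
\begin{equation}
\varphi\triangleq\limsup_{T\to\infty}\frac1T\,\E\int_0^T|\W_t-\hat\W_t|^2\,dt .
\end{equation}
\begin{problem}
Let $\all$ and $\pull$ be the infima of $\varphi$ over decentralized protocols and over pull-based policies. Determine $\all$ and the \emph{price of pulling} $\pull/\all\ge1$.
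\end{problem}
The delay law will enter through the function
\begin{equation}
F(x)\triangleq\inf_{\tau\ge\mu}\Big(x\tau+\frac{\nu\tr\Sigma}{\tau}\Big),
\end{equation}
in which $\tau$ plays the role of the mean time between packets.

\section{Fundamental Limits and Optimal Protocols}
\subsection{A Converse for Every Protocol}
Time stamps have infinite entropy. However, a sensor chooses its time stamp from its own path and the public record. Once we know roughly when each sensor spoke, and what the speakers saw, the time stamps add nothing. To state this, let $\omega$ collect the seed and all delays. Fix times $0\le t_0<t_1<\cdots$, and let $A_n$ be the set of sensors that start a packet in $(t_{n-1},t_n]$.

\begin{lemma}[Replay]\label{lem:replay}
For deterministic sets $\sa_1,\dots,\sa_n$, let $\theta_m$ be the largest $t_j$ with $j\le n$ and $m\in\sa_j$, or $t_0$ if there is none. There is a measurable function of $\omega$ and the paths $W^{(m)}_{[0,\theta_m]}$, $1\le m\le N$, that equals $\hat\W_{t_n}$ on the event $\{A_j=\sa_j\text{ for all }j\le n\}$.
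\end{lemma}
\begin{proof}
Run the protocol with path $m$ frozen after $\theta_m$, and discard every bid of sensor $m$ whose time exceeds $\theta_m$. The run is finite because $\sum_iY_i=\infty$ almost surely. Output its estimate at $t_n$.

On the stated event, suppose that the run has reproduced $\mathcal H_i$. By causality, every bid that is not discarded is a true bid. If $S_{i+1}\le t_n$, then $S_{i+1}\le\theta_{a_{i+1}}$. The true winner thus makes its true bid, wins again, and sends the same packet. If $S_{i+1}>t_n$, all bids are discarded. By induction, the run reproduces exactly the packets started by $t_n$.
\end{proof}

Two sources of information remain: the pattern $(A_n)$ and the revealed paths. The next lemma charges both to a single budget.

\begin{lemma}[Worth of a packet]\label{lem:master}
Let numbers $\lambda_j'\in[0,\lambda_j]$ take $B\ge1$ distinct nonzero values, and put $s'=\sum_j\sqrt{\lambda_j'}$. Let $0<\varepsilon\le1$ and $\alpha,h>0$ satisfy $\alpha h\max_j\sqrt{\lambda_j'}\le\varepsilon$. Every decentralized protocol with packet rate at most $R>0$ obeys
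\begin{multline}\label{eq:master}
\Big(1-\frac\varepsilon2\Big)\alpha s'\le R\ln\Big(e+\frac{eN}{Rh}\Big)\\
+\frac{RB}{2}\ln\frac{26}{\varepsilon}+\frac{1+\varepsilon}{2}\,\alpha^2\varphi .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:master}.
\end{proof}
The first term on the right pays for the senders' identities. The second pays for the packet contents, at $O(\ln(26/\varepsilon))$ nats per packet for each distinct eigenvalue.

\begin{theorem}[Converse]\label{thm:converse}
Every decentralized protocol with finite cost has packet rate $R>0$ and satisfies
\begin{align}
\varphi&\ge\frac{s_k^2}{450\,R\ln(eN/k)}\quad\text{for }1\le k\le N,\label{eq:c1}\\
\varphi&\ge\frac{\tr\Sigma}{140\,R},\label{eq:c2}\\
\varphi&\ge\tfrac12R\,\nu\tr\Sigma.\label{eq:c3}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\subsection{The Price of Pulling Is Logarithmic}
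One linear estimator serves for both pull-based and signal-aware scheduling. Write $\W_t=UX_t$, where $X_t\in\R^r$ is a Wiener process with covariance rate $\Lambda\succ0$ and $U$ has rows $u_m^\top$. Fix an $r\times r$ matrix $M\succ0$ and $\tau\ge\mu$. Sample at $S_i=D_{i-1}+\tau-\mu$. Starting from $\hat X_0=0$, set
\begin{equation}\label{eq:update}
\tilde e_i=X_{S_i}-\hat X_{i-1},\quad
\hat X_i=\hat X_{i-1}+\frac{\langle u_{a_i},\tilde e_i\rangle}{u_{a_i}^\top Mu_{a_i}}Mu_{a_i},
\end{equation}
and output $U\hat X_i$ on $[D_i,D_{i+1})$. The update needs only the sample, since $\langle u_m,\tilde e_i\rangle=W^{(m)}_{S_i}-\langle u_m,\hat X_{i-1}\rangle$.

\begin{lemma}[Linear fusion]\label{lem:linear}
Suppose that $a_i$ is chosen from $\tilde e_i$ and fresh randomness so that, for some $\kappa>0$,
\begin{equation}\label{eq:drop}
\E\bigg[\frac{\langle u_{a_i},\tilde e_i\rangle^2}{u_{a_i}^\top Mu_{a_i}}\,\bigg|\,\tilde e_i\bigg]\ge\kappa|\tilde e_i|^2 .
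\end{equation}
Then
\begin{equation}\label{eq:linear}
\varphi\le\|U\|^2\Big(\frac{\tau\tr(M^{-1}\Lambda)}{\kappa}+\frac{\nu\tr\Lambda}{2\tau}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pull}.
\end{proof}

As a benchmark we need the following matrix form of the square-root law for weighted age \cite{kadota,ramakanth}.

\begin{proposition}[Pull-based benchmark]\label{prop:pull}
A pull-based policy with packet rate $R$ has $\varphi\ge s^2/(2R)$. For every $\tau\ge\mu$,
\begin{equation}\label{eq:pullup}
\pull\le\tau s^2+\nu\tr\Sigma/(2\tau).
\end{equation}
In particular, $F(s^2)/4\le\pull\le F(s^2)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pull}.
\end{proof}

Under \textit{MEF scheduling}, every sensor bids the time $S_i$ with priority $\langle u_m,\tilde e_i\rangle^2/(u_m^\top Mu_m)$. It can compute this number from its own sample and the public record. The next lemma bounds the winning priority. It is a weighted version of the known inradius estimates for random polytopes \cite{litvak}.

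\begin{lemma}[Random sensing directions]\label{lem:random}
For each $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge e$ with the following property. Let $N\ge C_\varepsilon r$ and $L=\ln(N/r)$, and fix $M\succ0$. Let $u_1,\dots,u_N$ be independent and uniform on the unit sphere of $\R^r$. With probability at least $1-e^{-r}$, MEF satisfies \eqref{eq:drop} for every value of $\tilde e_i$, with
\begin{equation}\label{eq:kappa}
\kappa^{-1/2}=\|M\|^{1/2}+\Big(\frac{(1+\varepsilon)\tr M}{2(1-\varepsilon)L}\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

For such directions, the rows of $\sqrt r\,U$ are isotropic and sub-Gaussian with a universal constant. By \cite[Thm.~5.39]{vershynin}, except with probability $2e^{-c\sqrt{Nr}}$, every singular value $\sigma$ of $U$ satisfies
\begin{equation}\label{eq:singular}
\big|\sigma\sqrt{r/N}-1\big|\le C(r/N)^{1/4}\qquad(N\ge r).
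\end{equation}

\begin{theorem}[Price of pulling]\label{thm:price}
\emph{(a)} For every covariance and every delay law of Section~II,
\begin{equation}
\all\ge\frac{F(s^2/G)}{3600},\qquad \frac{\pull}{\all}\le3600\,G .
\end{equation}
\emph{(b)} For all integers $N$ and $1\le k\le N/2$, there is a covariance with unit diagonal and $2k/3\le d\le k$ such that $\all\asymp F(s^2/G)$ for every delay law. Under constant delay it has $\pull/\all\asymp G$.
\end{theorem}
\begin{proof}
(a) Use \eqref{eq:c1} with $k=d$, \eqref{eq:c2}, and \eqref{eq:d} to get $\varphi\ge s^2/(1800\,GR)$. Average this with \eqref{eq:c3} and recall that $1/R\ge\mu$. This gives the first claim. The second follows from Proposition~\ref{prop:pull} and $F(s^2)\le G\,F(s^2/G)$.

(b) Put $r=2k$. We construct $\Sigma$ of rank $r$, with unit diagonal and nonzero eigenvalues in $[N/(2r),2N/r]$. These properties imply $r/3\le d\le r/2$ and $s^2\asymp Nr$. Let $C_0$ be a large universal constant.

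If $N<C_0r$, assign the sensors as evenly as possible to $r$ independent standard Wiener processes. Then $G\lesssim1$, and $\all\le\pull\lesssim F(s^2/G)$.

If $N\ge C_0r$, take $\Lambda=M=I$ and $\varepsilon=1/2$. Fix directions for which both Lemma~\ref{lem:random} and \eqref{eq:singular} hold. Then $1/\kappa\le2+3r/L$ and $\|U\|^2\le2N/r$. By Lemma~\ref{lem:linear}, MEF has
\[
\varphi\lesssim\tau N(1+r/L)+\nu N/\tau .
\]
Since $G\lesssim\min\{r,L\}$ and $\tr\Sigma=N$, optimizing $\tau$ gives $\all\lesssim F(s^2/G)$.

In both cases $s^2/G\gtrsim N$. Under constant delay, therefore, $F(s^2/G)\le\mu(s^2/G+N)\lesssim\mu s^2/G$, whereas $\pull\ge\mu s^2/2$.
\end{proof}

Taking $k\asymp\sqrt N$ shows that the largest price among $N$-sensor systems is $\Theta(\ln N)$. We have not optimized the numerical constants.

\subsection{Maximum Error First Is Optimal in Dense Networks}
When the sensors far outnumber the dimensions of the source, the first term of \eqref{eq:master} dominates, and the bound becomes exact.

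\begin{theorem}[Exact asymptotic optimum]\label{thm:dense}
Fix the delay law. Consider a sequence of systems with $r=\operatorname{rank}\Sigma$ and $L=\ln(N/r)\to\infty$.

\emph{(a)} If $q=s^2/\tr\Sigma$ satisfies $\ln(r/q)=o(L)$, then
\[
\all\ge(1-o(1))\,\mu s^2/(2L).
\]
\emph{(b)} Let $W_t^{(m)}=\langle u_m,X_t\rangle$, where the $u_m$ are independent and uniform on the unit sphere of $\R^r$, and $X$ has covariance rate $\Lambda\succ0$. Suppose that $q_\Lambda=(\tr\Lambda^{1/2})^2/\tr\Lambda$ satisfies $\ln(r/q_\Lambda)=o(L)$ and $L=o(q_\Lambda)$. Then, with probability tending to one over the directions,
\begin{equation}\label{eq:exact}
\all=(1+o(1))\,\frac{\mu\,(\tr\Sigma^{1/2})^2}{2\ln(N/r)} .
\end{equation}
Zero-wait MEF with the estimator \eqref{eq:update} and an explicit $M$ attains \eqref{eq:exact}.
\end{theorem}
\begin{proof}
(a) Fix $\varepsilon\in(0,1/3)$. If $\sqrt{\lambda_j}\in[\varepsilon s/r,\ s/(\varepsilon q)]$, obtain $\sqrt{\lambda_j'}$ by rounding $\sqrt{\lambda_j}$ down to a power of $1+\varepsilon$. Otherwise put $\lambda_j'=0$. The discarded small eigenvalues contribute at most $\varepsilon s$ to $s$. The large ones contribute at most $(\varepsilon q/s)\tr\Sigma=\varepsilon s$. Hence $s'\ge(1-3\varepsilon)s$, and
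\[
B\le2+\frac{\ln(r/(\varepsilon^2q))}{\ln(1+\varepsilon)}=o(L).
\]
Apply Lemma~\ref{lem:master} with
\[
R=\frac1\mu,\qquad\alpha=\frac{2LR}{s'},\qquad h=\frac{\varepsilon^2(1-3\varepsilon)q}{2LR}.
\]
Its hypothesis holds, and $\ln(e+eN/(Rh))=(1+o(1))L$. Thus
\[
(2-\varepsilon)L\le(1+o(1))L+2(1+\varepsilon)L^2R\varphi/s'^2,
\]
uniformly over protocols. Solve for $\varphi$, pass to the limit, and let $\varepsilon\downarrow0$.

(b) Write $s_\Lambda=\tr\Lambda^{1/2}$. By \eqref{eq:singular}, with probability tending to one, $\|U\|^2\sim N/r$ and the nonzero eigenvalues of $\Sigma=U\Lambda U^\top$ are uniformly $(1+o(1))N/r$ times those of $\Lambda$. So $s^2\sim(N/r)s_\Lambda^2$ and $q\sim q_\Lambda$, and (a) applies.

Obtain $M$ from $\Lambda^{1/2}$ by capping its eigenvalues at $s_\Lambda/\sqrt{q_\Lambda L}$. Then $\tr M\le s_\Lambda$, $\|M\|=o(s_\Lambda/L)$, and
\[
\tr(M^{-1}\Lambda)\le s_\Lambda\big(1+\sqrt{L/q_\Lambda}\big).
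\]
Since $r\ge q_\Lambda\to\infty$, Lemma~\ref{lem:random} holds with probability tending to one for each $\varepsilon$. Letting $\varepsilon$ decrease slowly gives $1/\kappa\le(1+o(1))s_\Lambda/(2L)$. Now use \eqref{eq:linear} with $\tau=\mu$. Its last term is negligible because $\tr\Lambda=s_\Lambda^2/q_\Lambda=o(s_\Lambda^2/L)$.
\end{proof}

For $\Lambda=I$, every sensor sees a standard Wiener process, and the conditions reduce to $N/r\to\infty$ and $\ln(N/r)=o(r)$. The optimal MSE per sensor is then asymptotic to $\mu r/(2\ln(N/r))$. Every pull-based policy has at least $(1-o(1))\mu r/2$. To first order, nothing is gained over MEF by nonlinear filtering, waiting, longer packets, or coding in time stamps.

\section{Case Studies}
We first record cases in which pulling loses only a constant factor.

\begin{corollary}[Bounded price]\label{cor:const}
For every delay law of Section~II:

\emph{(a)} If $\lambda_{k+1}\le\beta\lambda_N$ for some $0\le k<N$ and $\beta\ge1$, then $\pull/\all\lesssim k+\beta$. In particular, the price is bounded for equicorrelated sources, uniformly in $N$ and $\rho\in[0,1]$.

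\emph{(b)} If $\lambda_j=j^{-p}$ with $p\ge0$ and $p\ne2$, the price is bounded by a constant depending only on $p$.
\end{corollary}
\begin{proof}
(a) We have $s\le\sqrt{k\tr\Sigma}+\sqrt\beta\,s_N$. Thus \eqref{eq:c2} and \eqref{eq:c1} at index $N$ give $s^2\lesssim(k+\beta)R\varphi$. Conclude as in Theorem~\ref{thm:price}(a). (b) If $p<2$, then $N/d$ is bounded. If $p>2$, then $d$ is bounded. Either way $G$ is bounded.
\end{proof}

The excluded exponent $p=2$ describes exponential correlation along a line, a model tested numerically in \cite{memory}. There the logarithm does appear, by a mechanism different from that of MEF.

\begin{theorem}[Sensors on a line]\label{thm:line}
Let $N\ge2$ and $\Sigma_{mm'}=\rho^{|m-m'|}$, with $\eta=1-\rho\in[1/N,1]$. With constants depending only on $\nu/\mu^2$,
\begin{equation}
\pull\asymp\mu\eta N^2\ln^2\frac e\eta,\qquad
\all\asymp\mu\eta N^2\ln\frac e\eta .
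\end{equation}
The order of $\all$ is attained by zero-wait polling in a fixed order, with packets that carry the sender's past. If $N$ is a power of two, this schedule is MAF with a bit-reversed initial order.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:line}.
\end{proof}

Signal-aware scheduling with one-sample packets can thus gain a factor of order $\ln N$. So can history-carrying packets with a fixed schedule. Theorem~\ref{thm:price} shows that the two gains cannot be multiplied.

\section{Conclusion}
For correlated Wiener processes observed without noise, pull-based sampling is within a factor $O(\min\{d,\ln(eN/d)\})$ of every decentralized protocol, and this order cannot be improved. In the dense random networks of Theorem~\ref{thm:dense}, MEF attains the exact asymptotic optimum. On a line, a fixed polling order attains the optimal order once packets carry history. For a general individual covariance, our bounds locate $\all$ only within a factor $O(G)$. Closing that gap, and treating sensor noise and collisions, remain open.

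\appendices
\section{Proof of Lemma~\ref{lem:master}}\label{app:master}
Assume $\varphi<\infty$. We first isolate a Gaussian inequality.

\begin{lemma}\label{lem:gauss}
Let $y_1,\dots,y_J\in\R^p$ and finite vectors $O_1,\dots,O_J$ be jointly Gaussian and centered, with each $O_n$ containing $O_{n-1}$. Let $z_n$ be $y_n$ plus independent $\mathcal N(0,I/\gamma)$ noise, and put $P_n=\operatorname{Cov}(y_n\mid O_n,z_1,\dots,z_{n-1})$. For all measurable functions $\hat y_n(O_n)$,
\[
\E\exp\Big(-\frac\gamma2\sum_{n=1}^J|y_n-\hat y_n|^2\Big)\le\prod_{n=1}^J\det(I+\gamma P_n)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Delete linearly dependent entries, so that $O_n$ becomes $o^n=(o_1,\dots,o_n)$, with some $o_j$ possibly empty. Then $(o^J,z^J)$ has a joint density $f$. Averaging the noise density given $o^J$ shows that the left side equals
\[
(2\pi/\gamma)^{pJ/2}\int f\big(o^J,\hat y_1(o^1),\dots,\hat y_J(o^J)\big)\,do^J .
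\]
Factor $f$ as $\prod_nf(o_n\mid o^{n-1},z^{n-1})\,f(z_n\mid o^n,z^{n-1})$. The second factor is at most $\det(2\pi(P_n+I/\gamma))^{-1/2}$. Now integrate over $o_J,o_{J-1},\dots,o_1$ in turn. Each integral equals one, because the values substituted for $z^{n-1}$ depend only on $o^{n-1}$.
\end{proof}

\textit{Step 1: Discretization.} Let $\Lambda$ be the $p\times p$ diagonal matrix of the nonzero $\lambda_j'$. Let the columns of $V$ be the corresponding orthonormal eigenvectors of $\Sigma$, and let $c_m^\top$ be the rows of $V$. Realize the source as $\W=VX+\W''$, where $X$ and $\W''$ are independent Wiener processes with covariance rates $\Lambda$ and $\Sigma-V\Lambda V^\top$.

Fix $J$. By averaging, there is $t_0\in[0,h)$ such that the times $t_n=t_0+nh$ satisfy
\begin{equation}\label{eq:grid}
h\sum_{n=1}^J\E|\W_{t_n}-\hat\W_{t_n}|^2\le\E\int_0^{(J+1)h}\!|\W_t-\hat\W_t|^2dt .
\end{equation}
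Put $x_n=X_{t_n}-X_{t_0}$ and $\xi_n=x_n-x_{n-1}$. Let $\Omega$ consist of $\omega$, $\W''$, $X_{[0,t_0]}$, and the Brownian bridges of $X$ between consecutive grid points. Given $\Omega$, the $\xi_n$ are i.i.d.\ $\mathcal N(0,h\Lambda)$. Also, $W^{(m)}_{[0,t_j]}$ is determined by $\Omega$ and $(\langle c_m,x_l\rangle)_{l\le j}$.

Define $e_0=0$ and, for $n\ge1$, $e_n=V^\top(\W_{t_n}-\hat\W_{t_n})$. This vector is a function of $(\Omega,\xi_1,\dots,\xi_n)$, and $|e_n|\le|\W_{t_n}-\hat\W_{t_n}|$.

Let $\sa=(\sa_1,\dots,\sa_J)$ be a deterministic pattern, and write $|\sa|=\sum_n|\sa_n|$. By Lemma~\ref{lem:replay}, there are functions $\hat x_n^{\sa}$ of $\Omega$ and
\[
O_n(x)=\big(\langle c_m,x_l\rangle:\ m\in\sa_j,\ l\le j\le n\big)
\]
such that $e_n^{\sa}\triangleq x_n-\hat x_n^{\sa}$ equals $e_n$ on the event $\{A=\sa\}$, where $A=(A_1,\dots,A_J)$. Set $\hat x_0^{\sa}=0$, $\gamma=\varepsilon\alpha^2h$, and
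\[
\Phi_{\sa}=\sum_{n=1}^J\Big(\alpha\langle\Lambda^{-1/2}\xi_n,e^{\sa}_{n-1}\rangle-\frac{\alpha^2h}{2}|e^{\sa}_{n-1}|^2-\frac\gamma2|e^{\sa}_n|^2\Big).
\]

\textit{Step 2: Change of measure for a fixed pattern.} Fix $\sa$ and $\Omega$, and put $\Theta=\alpha h\Lambda^{1/2}$. The first two terms of $\Phi_{\sa}$ form the log-likelihood ratio of a law $\mathbb Q$ under which the vectors $\xi_n'=\xi_n-\Theta e^{\sa}_{n-1}$ are i.i.d.\ $\mathcal N(0,h\Lambda)$. Define $y_0=0$ and $y_n=(I+\Theta)y_{n-1}+\xi_n'$. Then
\[
x_n-y_n=(I+\Theta)(x_{n-1}-y_{n-1})-\Theta\hat x^{\sa}_{n-1}.
\]
By induction, $x_n-y_n$ is a function of $O_{n-1}(y)$, and $O_n(x)$ and $\hat x_n^{\sa}$ are functions of $O_n(y)$. Therefore $e_n^{\sa}=y_n-\hat y_n(O_n(y))$ for some function $\hat y_n$. The process $y$ is Gaussian under $\mathbb Q$, so Lemma~\ref{lem:gauss} with $O_n=O_n(y)$ gives
\begin{equation}\label{eq:det}
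\E[e^{\Phi_{\sa}}\mid\Omega]\le\prod_{n=1}^J\det(I+\gamma P_n)^{-1/2}.
\end{equation}

\textit{Step 3: The scalar filter.} Consider one coordinate of $y$, with eigenvalue $\lambda'$, and put $b=\alpha h\sqrt{\lambda'}\le\varepsilon$. Let $v(u)$ be its variance at time $n$, given its exact path up to time $n-u$ and its noisy observations up to time $n-1$. Then $v(0)=0$ and
\[
\gamma v(u+1)=\frac{(1+b)^2\gamma v(u)}{1+\gamma v(u)}+\varepsilon b^2 .
\]
The products $\Pi_u=\prod_{l<u}(1+\gamma v(l))$ have $\Pi_0=\Pi_1=1$. They obey the linear recursion whose characteristic polynomial is
\[
\chi(\zeta)=(\zeta-1)\big(\zeta-(1+b)^2\big)-\varepsilon b^2\zeta .
\]
Now $\chi$ is positive at $0$ and negative at $1$ and $(1+b)^2$, and $\chi(1+5b)\ge4b^2$. Hence its roots satisfy
\[
0<\zeta_-<1,\qquad(1+b)^2<\zeta_+<1+5b .
\]
Moreover, $(\zeta_+-1)(1-\zeta_-)=-\chi(1)=\varepsilon b^2$. Solving the recursion gives $\Pi_u=w\zeta_+^u+(1-w)\zeta_-^u$, where $w=(1-\zeta_-)/(\zeta_+-\zeta_-)\in(0,1)$. Thus the deficits $\delta(u)=\ln\zeta_+-\ln(1+\gamma v(u))$ are nonnegative, and
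\begin{equation}\label{eq:deficit}
\sum_{u\ge0}\delta(u)=\ln\frac1w=\ln\Big(1+\frac{(\zeta_+-1)^2}{\varepsilon b^2}\Big)\le\Gamma,
\end{equation}
where $\Gamma\triangleq\ln(26/\varepsilon)$. We also have
\begin{equation}\label{eq:growth}
\tfrac12\ln\zeta_+\ge\ln(1+b)\ge(1-\varepsilon/2)\,b .
\end{equation}

\textit{Step 4: Each packet affects one coordinate per eigenspace.} Fix $n$. List the pairs $(j,m)$ with $j\le n$ and $m\in\sa_j$ in order of decreasing $j$. In each of the $B$ eigenspaces of $\Lambda$, apply Gram--Schmidt to the projections of the vectors $c_m$ in this order. Give the label $j$ to a basis vector produced by $(j,m)$. Complete the basis with vectors labelled $0$.

The coordinates of $y$ in the resulting basis of $\R^p$ are independent scalar processes of the kind in Step~3, and their observation noises are independent too. If $m\in\sa_j$, then $c_m$ is a combination of basis vectors with labels at least $j$. So $O_n(y)$ is determined by the paths of these coordinates, each up to the time given by its label. Conditioning on this larger information shows that $P_n$ dominates the diagonal matrix with entries $v(n-\text{label})$.

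Each pair $(j,m)$ produces at most one vector per eigenspace, and at most $p$ vectors have label $0$. Sum over $n$, and use \eqref{eq:deficit} and \eqref{eq:growth}:
\[
\frac12\sum_{n=1}^J\ln\det(I+\gamma P_n)\ge\Xi_{\sa},
\]
where
\[
\Xi_{\sa}\triangleq Jh\Big(1-\frac\varepsilon2\Big)\alpha s'-\frac\Gamma2\big(B|\sa|+p\big).
\]
Together with \eqref{eq:det}, this gives $\E e^{\Phi_{\sa}+\Xi_{\sa}}\le1$ for every $\sa$.

\textit{Step 5: Paying for the pattern.} Let $\vartheta=Rh/(N+Rh)$. The weights $\pi(\sa)=\vartheta^{|\sa|}(1+\vartheta)^{-NJ}$ sum to one, so
\[
\E\big[\pi(A)e^{\Phi_A+\Xi_A}\big]\le\sum_{\sa}\pi(\sa)\,\E e^{\Phi_{\sa}+\Xi_{\sa}}\le1 .
\]
Jensen's inequality and $N\ln(1+\vartheta)\le Rh$ yield
\begin{equation}\label{eq:jensen}
\E\Xi_A\le\E|A|\ln\Big(1+\frac N{Rh}\Big)+JRh-\E\Phi_A .
\end{equation}
The sum $\Phi_A$ involves the true errors $e_n$. Its cross terms have mean zero, because $e_{n-1}$ is square integrable and independent of $\xi_n$. By \eqref{eq:grid}, as $J\to\infty$,
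\[
-\E\Phi_A\le\tfrac12(1+\varepsilon)\alpha^2(\varphi+o(1))Jh .
\]
Also $\E|A|\le\E K((J+1)h)\le(R+o(1))Jh$. Dividing \eqref{eq:jensen} by $Jh$ and letting $J\to\infty$ proves \eqref{eq:master}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
The proofs of \eqref{eq:c1} and \eqref{eq:c2} allow $R$ to be any positive upper bound on the packet rate. In particular, \eqref{eq:c2} shows that zero rate forces infinite cost.

\textit{Proof of \eqref{eq:c1}.} We may assume $\lambda_k>0$. Set $\lambda_j=0$ for $j>N$. Put $\lambda_j'=\lambda_k$ for $j\le k$, and $\lambda_j'=\lambda_{2^lk}$ for $2^{l-1}k<j\le2^lk$, $l\ge1$. Then $s'\ge k\sqrt{\lambda_k}$, $B\le1+\log_2(N/k)$, and
\[
s_k\le k\sqrt{\lambda_k}+\sum_{l\ge1}2^{l-1}k\sqrt{\lambda_{2^{l-1}k}}=2s' .
\]
Let $\ell=\ln(eN/k)\ge1$. Lemma~\ref{lem:master} with $\varepsilon=1$, $\alpha=20\ell R/s'$, and $h=k/(20\ell R)$ gives
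\[
10\ell\le\ell+\ln(1+20\ell)+\frac{\ln26}{2\ln2}\,\ell+\frac{400\,\ell^2R\varphi}{s'^2}.
\]
Since $\ln(1+20\ell)\le\ell\ln21$, the first three terms on the right sum to at most $6.4\ell$. Hence $R\varphi\ge0.009\,s'^2/\ell\ge s_k^2/(450\ell)$.

\textit{Proof of \eqref{eq:c2}.} Divide time into blocks of length $h=1/(4R)$. On a given block, let $\tilde\W_t$ be the estimate that results if no packet starts in the block. It is determined by $\omega$ and the path of $\W$ before the block.

Let $v_j$ be a unit eigenvector for $\lambda_j$. Given this past, the integral of $\langle v_j,\W_t-\tilde\W_t\rangle$ over the block is Gaussian with variance $\lambda_jh^3/3$. Whatever its mean, its modulus is at least half a standard deviation with probability at least $0.6$. By Cauchy--Schwarz, with at least this probability,
\[
\int_{\text{block}}\langle v_j,\W_t-\tilde\W_t\rangle^2dt\ge\lambda_jh^2/12 .
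\]
(If $\tilde\W$ is not integrable in this direction, the last bound is trivial.) The probability that $\hat\W$ differs from $\tilde\W$ on the block is at most the expected number of packets started there. Summing over $j$ and averaging over blocks gives
\[
\varphi\ge(0.6-Rh)\,\frac{h\tr\Sigma}{12}\ge\frac{\tr\Sigma}{140R}.
\]

\textit{Proof of \eqref{eq:c3}.} Given $\omega$, the time $S_i$ is a stopping time of $\W$, and the estimate on $[S_i,D_i)$ is determined by the path up to $S_i$. By the strong Markov property, the conditional MSE at time $S_i+u<D_i$ is at least $u\tr\Sigma$. Since $Y_i$ is independent of $\{S_i\le T\}$, for each $y>0$,
\[
\E\int_0^{T+y}\!|\W_t-\hat\W_t|^2dt\ge\frac{\tr\Sigma}{2}\,\E K(T)\,\E\min\{Y,y\}^2 .
\]
Divide by $T$, take the limit superior, and let $y\to\infty$.\hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:linear} and Proposition~\ref{prop:pull}}\label{app:pull}
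\textit{Lemma~\ref{lem:linear}.} Let $e_i=X_{S_i}-\hat X_i$, $\mathcal V(e)=e^\top M^{-1}e$, and $I_i=\mathbf 1\{S_i\le T\}$. By \eqref{eq:update},
\[
\mathcal V(e_i)=\mathcal V(\tilde e_i)-\langle u_{a_i},\tilde e_i\rangle^2/(u_{a_i}^\top Mu_{a_i}).
\]
The pair $(I_i,e_i)$ is independent of $(Y_i,Y_{i+1})$. Moreover, $\tilde e_{i+1}-e_i$ is a fresh increment of $X$ over a time with mean $\tau$. Put $m_i=\E[I_i(|e_i|^2+\tau\tr\Lambda)]$. From \eqref{eq:drop} and $I_{i+1}\le I_i$,
\[
\E[I_{i+1}\mathcal V(e_{i+1})]\le\E[I_i\mathcal V(e_i)]+\tau\tr(M^{-1}\Lambda)\,\E I_i-\kappa m_i .
\]
Summing over $i$ gives
\[
\kappa\sum_im_i\le\E\mathcal V(e_1)+\tau\tr(M^{-1}\Lambda)\,\E K(T).
\]
Given $(I_i,e_i)$, the expected integral of $|X_t-\hat X_i|^2$ over $[D_i,D_{i+1})$ is
\begin{multline*}
\tau|e_i|^2+\Big(\mu\tau+\frac{\tau^2+\nu-\mu^2}{2}\Big)\tr\Lambda\\
\le\tau\big(|e_i|^2+\tau\tr\Lambda\big)+\frac\nu2\tr\Lambda .
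\end{multline*}
The intervals with $I_i=1$ cover $[D_1,T]$, and $[0,D_1)$ has finite expected cost. Since $\E K(T)/T\to1/\tau$, we obtain \eqref{eq:linear}.

\textit{Proposition~\ref{prop:pull}, upper bound.} Write $\Sigma=U\Lambda U^\top$ with $U^\top U=I$, and take $M=\Lambda^{1/2}$. Poll sensor $m$ independently each time, with probability $u_m^\top Mu_m/s=(\Sigma^{1/2})_{mm}/s$. Then \eqref{eq:drop} holds with $\kappa=1/s$, and $\tr(M^{-1}\Lambda)=s$. Lemma~\ref{lem:linear} gives \eqref{eq:pullup}.

\textit{Lower bound.} In a pull-based policy, $(a_i,S_i)$ is determined by $\omega$ and the earlier samples. Given $\omega$ and the samples taken by time $t$, the law of $\W_t$ is therefore Gaussian. Its covariance $P(t)$ follows the Kalman recursion: it grows at rate $\Sigma$, and it loses a positive semidefinite matrix of rank at most one at each sample (cf.\ \cite[Thm.~3]{memory}). The MSE at time $t$ is at least $\E\tr P(t)$.

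On the range of $\Sigma$, let $Q=\Sigma^{-1/4}P\Sigma^{-1/4}$. Between samples, $\tr Q$ grows at rate $s$ and $\tr Q^2$ at rate $2\tr P$. At sample $i$, $Q$ drops by some $g_ig_i^\top$ to a matrix $Q^+\succeq0$. So $\tr Q$ drops by $|g_i|^2$, and $\tr Q^2$ drops by $2g_i^\top Q^+g_i+|g_i|^4\ge|g_i|^4$. The eigenvalues of $Q(T)$ and the numbers $|g_i|^2$, $i\le K(T)$, sum to $sT$. By Cauchy--Schwarz,
\[
2\int_0^T\tr P\,dt\ge\tr Q(T)^2+\sum_{i\le K(T)}|g_i|^4\ge\frac{s^2T^2}{N+K(T)} .
\]
Jensen's inequality gives $\varphi\ge s^2/(2R)$. Averaging this with \eqref{eq:c3} gives $\varphi\ge F(s^2)/4$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}
For a unit vector $x$, let
\[
\mathcal C_x=\{u:\langle u,x\rangle\ge\sqrt{\kappa\,u^\top Mu}\}.
\]
It suffices to show that every $\mathcal C_x$ contains some $u_m$. Write a uniform direction as $g/|g|$, where $g=tx+g_\perp$ is standard Gaussian and $g_\perp\perp x$. By Markov's inequality, $g_\perp^\top Mg_\perp\le(1+\varepsilon)\tr M$ with probability at least $\varepsilon/(1+\varepsilon)$. If in addition $t\ge\sqrt{2(1-\varepsilon)L}$, then
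\[
\frac{\sqrt{g^\top Mg}}{t}\le\|M\|^{1/2}+\frac{\sqrt{(1+\varepsilon)\tr M}}{t}\le\kappa^{-1/2}.
\]
The two events are independent. By the Gaussian tail estimate, for $L\ge1$ each $\mathcal C_x$ has probability at least
\[
p=c_\varepsilon\,(r/N)\,e^{\varepsilon L}/\sqrt L .
\]
The sets $\mathcal C_x$ are preimages of half-spaces under one fixed map, so their VC dimension is at most $v=r+1$. The net theorem \cite{haussler,blumer} states that if $Np\ge C(v\ln(2/p)+\ln(1/\delta))$, then $N$ i.i.d.\ points hit every set of probability at least $p$ in such a family, except with probability $\delta$. Take $\delta=e^{-r}$. The left side of this condition is $c_\varepsilon re^{\varepsilon L}/\sqrt L$, and the right side is $O_\varepsilon(rL)$. So it holds once $L$ exceeds a constant depending on $\varepsilon$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:line}}\label{app:line}
\textit{Spectrum and lower bounds.} Let $\mathcal L$ be the Laplacian of the path on $N$ vertices, and let $\mathcal E=\operatorname{diag}(1,0,\dots,0,1)$. Direct multiplication gives
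\[
(1-\rho^2)\Sigma^{-1}=\eta^2I+\rho\mathcal L+\rho\eta\,\mathcal E .
\]
This matrix lies between $\eta^2I+\rho\mathcal L$ and $\eta^2I+\rho(\mathcal L+\mathcal E)$. The $j$th smallest eigenvalues of $\mathcal L$ and $\mathcal L+\mathcal E$ are $4\sin^2\frac{(j-1)\pi}{2N}$ and $4\sin^2\frac{j\pi}{2(N+1)}$. Since $\eta N\ge1$, it follows that
\[
\sqrt{\lambda_j}\asymp\frac{\sqrt\eta\,N}{\eta N+j},\qquad s\asymp\sqrt\eta\,N\ln\frac e\eta .
\]
Proposition~\ref{prop:pull} and $\tr\Sigma\le s^2$ give $\pull\asymp\mu s^2$. For $k=\lceil\eta N\rceil$ we have $\lambda_k\asymp\lambda_1$, and hence $s_k\asymp s$. Then \eqref{eq:c1} gives $\all\gtrsim\mu s^2/\ln(e/\eta)$.

\textit{Protocol.} Let $\psi_i\in[0,1)$ be the binary van der Corput sequence, obtained by reflecting the binary digits of $i-1$ about the radix point. Poll $a_i=1+\lfloor N\psi_i\rfloor$ with zero wait. If $N$ is a power of two, this is the cyclic bit-reversed order, which is an MAF schedule.

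Any $2^l$ consecutive terms of $(\psi_i)$ meet every dyadic interval of length $2^{-l}$. So any $k\ge4N$ consecutive packets come from all $N$ sensors. For $k<4N$, every sensor is within index distance $2N/k+1\le6N/k$ of one of their senders.

At time $t\in[D_i,D_{i+1})$, and for $1\le k<i$, the center knows the increment over $[S_{i-k},S_{i-k+1}]$ of each of the last $k$ senders. It estimates the increment of sensor $m$ by $\rho^{\Delta}$ times that of the nearest such sender, where $\Delta$ is their distance. The error has variance $(1-\rho^{2\Delta})Y_{i-k}\le w_kY_{i-k}$, where
\[
w_k=\min\{1,12\eta N/k\}\,\mathbf 1\{k<4N\}.
\]
Errors on disjoint intervals are independent given the delays. The conditional MSE per sensor is therefore at most $(t-S_i)+\sum_kw_kY_{i-k}$.

The integral of this bound over $[D_i,D_{i+1})$ has mean at most $\mu^2+\nu/2+\mu^2\sum_kw_k$. For $i>4N$ it is independent of the event $\{S_{i-4N}\le T\}$, which contains $\{D_i\le T\}$. Summing over $i$ and using $\E K(T)/T\to1/\mu$, we get
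\[
\varphi\le N\Big(\mu+\frac\nu{2\mu}+\mu\sum_kw_k\Big)\lesssim\mu\eta N^2\ln\frac e\eta .
\]
This matches the lower bound.\hfill$\blacksquare$

\end{document}
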